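# Nearest Subspace Classification under Arbitrary Missing Data Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study multi-class classification when the training samples and the test sample are all incomplete. The set of observed coordinates follows an arbitrary unknown law, independent of the data. We give a one-pass, polynomial-time classifier that matches the nearest subspace rule built on the true subspaces. For classes of dimension $k$ in $\mathbb R^M$ with bounded kurtosis, it needs $\mathrm{poly}(k)\min\{M,\delta^{-1}\log M\}\log(1/\gamma)$ training samples. Here $\delta$ is the smallest probability that a coordinate is observed, and $\gamma$ is the distance to be resolved. No eigengap, incoherence, uniform sampling or minimum number of observed entries is assumed. For Gaussian classes that differ in a constant fraction of their dimensions, the sample size is $\min\{M,k/\delta\}$ up to logarithms, which we show is optimal.**

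***Index Terms*—nearest subspace, missing data, non-uniform sampling, matrix completion, mirror descent**

## I. Introduction

The nearest subspace classifier (NSC) models each class by a low-dimensional subspace and labels a sample by its smallest residual. Chi [1] asked whether this rule survives when entries are missing from both the training and the test data. The analysis in [1] combines a debiased covariance estimate with the detector of [2]. Resolving residuals to accuracy $\gamma$ in this way takes about $\log M/(\delta\alpha\gamma)^2$ samples per class, where $\alpha\le 1/k$ is an eigengap. The entries must be sampled uniformly, and the number of test entries must grow with the coherence of the subspaces.

Actual patterns of observation are rarely uniform. Measurements come in panels, and some pairs of coordinates are never seen together. The subspaces may then be unidentifiable, and low-rank fitting on a general pattern is NP-hard [3]. One can still ask to classify as well as an oracle that knows the subspaces and sees the same test entries.

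Existing guarantees fall into three groups.

- Estimators based on pairwise moments [4]–[7] tolerate very sparse sampling, but their error decays only polynomially in the sample size.
- High accuracy is available from matrix completion [8] and subspace tracking [9], whose theory relies on uniform sampling and incoherence. Incoherence can be dropped for most rows and columns if the sampling stays uniform [10]. Heterogeneous patterns are treated in [11], given incoherence and a good initial estimate.
- Distribution-free completion bounds [12], [13] allow any sampling law, but again have polynomial rates. The linear classifier of [14] even allows value-dependent patterns. It uses $M^{O(\lambda^{-1}\log(1/\lambda\epsilon))}$ samples for excess loss $\epsilon$, where $\lambda$ measures the conditioning of the subspace on the patterns.

We are not aware of an efficient method that combines an arbitrary pattern law, logarithmic dependence on the accuracy, and a sample size governed by the rank. This paper gives one. It does not try to recover the subspace. It learns a matrix that approximates the class covariance in *relative* error on most patterns, which is all that a residual requires. Compared with [1], the factor $\delta^{-2}$ becomes $\delta^{-1}$, the factor $\gamma^{-2}$ becomes $\log(1/\gamma)$, and the eigengap and coherence disappear. In return we assume a fourth-moment bound, and a test pattern that is no richer than the training patterns.

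Section II states the model and the algorithm, and Section III proves the guarantees. Section IV gives a lower bound, and Section V concludes.

*Notation:* $x_\Omega$ is a subvector, $A_\Omega$ is a principal submatrix, and $S_\Omega=\{x_\Omega:x\in S\}$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\langle A,B\rangle=\operatorname{tr}(AB)$. A symmetric matrix has positive and negative parts $A=A_+-A_-$ and decreasing eigenvalues $\lambda_j(A)$. The letter $C$ denotes absolute constants, and $M\ge2$.

## II. Streaming Nearest Subspace Classifier

### A. Problem Formulation

There are $K$ classes, each trained separately, so we drop the class index when possible. A training sample is a pair $(\Omega,x_\Omega)$. The vector $x\in\mathbb R^M$ has second moment $\Sigma=\mathbb E xx^T$, normalized so that $\operatorname{tr}\Sigma\le1$. The pattern $\Omega\subseteq\{1,\dots,M\}$ is independent of $x$ and has an arbitrary unknown law $\mu$. We see $n$ independent samples per class.

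The test vector $y$ is a fresh draw from one of the classes, observed on an independent pattern $\Omega\sim\mu$. We let $\delta$ be any known lower bound on $\min_j\Pr(j\in\Omega)$, and $\delta=0$ is allowed.

For a resolution $\tau>0$, the oracle residual is defined by

$$r^2=y_\Omega^T(I+\Sigma_\Omega/\tau)^{-1}y_\Omega. \tag{1}$$

If $S$ is the range of $\Sigma$, then $r$ decreases to $\operatorname{dist}(y_\Omega,S_\Omega)$ as $\tau\to0$. This limit is the NSC residual on the observed entries.

**Assumption 1:** For known numbers $k,\nu\ge1$, almost every $\Omega$, and every $A\succeq0$,

$$\operatorname{tr}\big[\Sigma_\Omega(\Sigma_\Omega+\tau I)^{-1}\big]\le k,\qquad \mathbb E\big[(x^TAx)\,xx^T\big]\preceq\nu\big(\operatorname{tr}(A\Sigma)+k\tau\|A\|\big)\Sigma. \tag{2}$$

The first condition holds for every $\tau$ if $\operatorname{rank}\Sigma\le k$. It also covers noisy classes. If the eigenvalues of each $\Sigma_\Omega$ beyond the first $k_0$ sum to at most $\sigma^2$, it holds with $k=k_0+\sigma^2/\tau$.

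By the Cauchy–Schwarz inequality, the second condition holds for every $\tau$ if

$$\mathbb E\langle u,x\rangle^4\le\nu\,(\mathbb E\langle u,x\rangle^2)^2\quad\text{for all }u. \tag{3}$$

Condition (3) is preserved by all linear maps, so it restricts neither the eigenvalues nor the coherence. Centered Gaussians have $\nu=3$. Finally, arbitrary unit-norm data, as in [1], satisfy (2) with $\nu=1$ and $k=\max\{1,1/\tau\}$.

### B. Algorithm Details

Define

$$\ell=1+\log(1+1/\tau),\qquad T_0=\Big\lceil\frac{160\,\nu k\,\ell\log M}{\delta}\Big\rceil,\qquad N=\min\{M\ell,\;T_0\}. \tag{4}$$

The state of the algorithm is an $M\times M$ matrix $P\succ0$. Given a sample $(\Omega,x_\Omega)$ and a step size $\eta$, put

$$W=(e^P-I)^{-1},\qquad V=I+W_\Omega,\qquad \Pi=I-V^{-1},$$

$$z=V^{-1/2}x_\Omega/\sqrt\tau,\qquad q=\|z\|^2,\qquad w=\frac1{1+8\eta q}.$$

For $D\in\{I,\Pi\}$, let

$$G(D)=V^{-1/2}\,(D-wzz^T)\,V^{-1/2}, \tag{5}$$

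padded with zeros to size $M\times M$.

**Algorithm 1**

1. For each class, start from $P=\tau I$.
2. *Warm-up.* If $T_0<M\ell$, then for each of the first $T_0$ samples set $P\leftarrow P+\eta G(I)+\tau I$, with $\eta=1/(80\nu k)$.
3. *Main phase.* For each remaining sample set $P\leftarrow P+\eta G(\Pi)$, with $\eta=\frac1{4k}\sqrt{N/(\nu n)}$.
4. Choose a main-phase step uniformly at random. Keep the matrix $W$ held just before that step, and call it $W_i$ for class $i$.
5. Assign $y_\Omega$ to the class that minimizes $\hat r_i^{\,2}=y_\Omega^T(I+W_{i,\Omega})^{-1}y_\Omega$.

Each step costs a constant number of eigendecompositions and products of $M\times M$ matrices. The covariance estimate is $\hat\Sigma=\tau W$. It need not have rank $k$ or be close to $\Sigma$ as a whole, which is how unidentifiability and NP-hardness are avoided.

Several ingredients are known. Apart from the weight $w$, the matrix $G(\Pi)$ is the gradient of a Gaussian negative log-likelihood, an objective used for rank minimization in [15]. The weight is that of a Student-type scatter estimator [16]. The update is mirror descent for the Bose–Einstein entropy. It acts like log-determinant descent [17] on large eigenvalues of $W$, and like the matrix exponentiated gradient [18] on small ones. The first behavior gives the factor $\log(1/\tau)$, and the second replaces $M$ by $\log M$.

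The objective is not convex. However, without the weight, its expected gradient always has nonnegative inner product with $W-\Sigma/\tau$. This is a property of the kind studied in [19].

## III. Theoretical Analysis

We measure the error on a pattern by

$$\Delta=(\hat\Sigma_\Omega+\tau I)^{-1/2}\,(\Sigma-\hat\Sigma)_\Omega\,(\hat\Sigma_\Omega+\tau I)^{-1/2}. \tag{6}$$

We first show that $\Delta$ is small on most patterns, and then pass to residuals and labels.

### A. Incomplete training samples

In this subsection $\Gamma=\Sigma/\tau$, and we use the nonnegative potentials

$$\Psi(P)=-\log\det(I-e^{-P}),\qquad \Lambda(P)=\Psi(P)+\langle P,\Gamma\rangle.$$

Note that $V\succeq I$ and $0\preceq\Pi=V^{-1/2}W_\Omega V^{-1/2}\preceq I$. We need the following strong form of the Golden–Thompson inequality.

**Lemma 1** ([20]): Let $X,X'$ be real symmetric matrices. For every $j$, the product of the $j$ largest eigenvalues of $e^{X+X'}$ is at most the same product for $e^{X/2}e^{X'}e^{X/2}$.

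**Lemma 2:** Let $P\succ0$, $0<\eta\le1/8$, $D\in\{I,\Pi\}$ and $H=D-wzz^T$. Then $P+\eta G(D)\succ0$, and

$$\Psi(P+\eta G(D))\le\Psi(P)-\eta\langle H,\Pi\rangle+6\eta^2\big[\operatorname{tr}(D^2\Pi)+(wq)^2\big]. \tag{7}$$

*Proof:* Write $G=G(D)$ and $A=e^{-P}$, so that $W=A(I-A)^{-1}$. Since $\eta wq\le1/8$, we have $\|\eta G\|\le\|\eta H\|\le1/8$. Therefore

$$A^{1/2}e^{-\eta G}A^{1/2}\preceq A':=A^{1/2}(I-\eta G+\eta^2G^2)A^{1/2}.$$

Direct multiplication gives

$$I-A'=(I-A)^{1/2}(I+X)(I-A)^{1/2},\qquad X=W^{1/2}(\eta G-\eta^2G^2)W^{1/2}.$$

The nonzero eigenvalues of $X$ are those of $\Pi^{1/2}H'\Pi^{1/2}$, where $H'=(I-\eta HV^{-1})\eta H$. Hence

$$\|X\|\le\tfrac9{64},\qquad \operatorname{tr}X\ge\eta\langle H,\Pi\rangle-\eta^2\|H\Pi^{1/2}\|_F^2,\qquad \|X\|_F\le\tfrac98\eta\|H\Pi^{1/2}\|_F.$$

In particular $A'\prec I$.

By Lemma 1, the eigenvalues of $-(P+\eta G)$ are weakly majorized by those of $\log A'$. They are therefore negative. The function $t\mapsto-\log(1-e^t)$ is increasing and convex for $t<0$, so

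$$\Psi(P+\eta G)\le-\log\det(I-A')=\Psi(P)-\log\det(I+X)\le\Psi(P)-\operatorname{tr}X+\|X\|_F^2.$$

The right side is at most $\Psi(P)-\eta\langle H,\Pi\rangle+3\eta^2\|H\Pi^{1/2}\|_F^2$. Finally, $\|H\Pi^{1/2}\|_F^2\le2\operatorname{tr}(D^2\Pi)+2(wq)^2$. ∎

Now fix $P$ and $\Omega$, and take expectations over $x$ only. Put

$$Y=\mathbb Ezz^T=V^{-1/2}\Gamma_\Omega V^{-1/2},\qquad \tilde Y=\mathbb E\,wzz^T,\qquad \rho=\operatorname{tr}Y.$$

The error (6) of the current state is $\Delta=Y-\Pi$. Let $s=\|\Delta_+\|_F$ and $t=\|\Delta_-\|_F$. The next lemma involves $k$ but not $|\Omega|$, even when $W$ has full rank.

**Lemma 3:** Under Assumption 1, let $b=\nu(\rho+k)$ and $\theta=1/(1+8\eta b)$. Then:

(a) $\sum_j\min\{1,\lambda_j(Y)\}\le2k$.

(b) $\rho\le k+\sqrt k\,s$.

(c) $\langle\Pi,\Delta_+\rangle\le\sqrt{2k}\,s$ and $\|\Pi\|_F\le\sqrt{2k}+t$.

(d) $\theta Y\preceq\tilde Y\preceq Y$ and $\mathbb E(wq)^2\le\theta b\rho$.

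*Proof:* (a) Since $V\succeq I$, we have $\lambda_j(Y)\le\lambda_j(\Gamma_\Omega)$. Now use $\min\{1,\lambda\}\le2\lambda/(1+\lambda)$ and (2).

(b) Let $Q=\Gamma_\Omega(\Gamma_\Omega+I)^{-1}$ and $R=(\Gamma_\Omega+I)^{1/2}V^{-1}(\Gamma_\Omega+I)^{1/2}$. The matrix $R$ has the same eigenvalues as $Y+V^{-1}=I+\Delta$. Also $\|Q\|_F^2\le\operatorname{tr}Q\le k$. Thus $\rho=\langle Q,R\rangle\le\operatorname{tr}Q+\|Q\|_F\,s$.

(c) Let the columns of $U$ be an orthonormal basis of the range of $\Delta_+$. Then $U^T\Pi U\preceq U^TYU$ and $U^T\Pi U\preceq I$. By interlacing, $\lambda_j(U^T\Pi U)\le\min\{1,\lambda_j(Y)\}$. So $\|U^T\Pi U\|_F^2\le2k$ by (a), which gives the first bound.

Next, $\Pi\preceq Y+\Delta_-$ gives $\lambda_j(\Pi)\le\min\{1,\lambda_j(Y+\Delta_-)\}$. By the Hoffman–Wielandt inequality, the ordered spectra of $Y+\Delta_-$ and $Y$ are within Euclidean distance $t$. The second bound follows from (a).

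(d) Applying (2) to the padded matrix $V^{-1}$ gives $\mathbb E\,qzz^T\preceq bY$. For any $u$, the Cauchy–Schwarz inequality then gives

$$(u^TYu)^2\le\mathbb E\big[w\langle u,z\rangle^2\big]\;\mathbb E\big[(1+8\eta q)\langle u,z\rangle^2\big]\le(u^T\tilde Yu)\,\theta^{-1}\,u^TYu.$$

The upper bound on $\tilde Y$ holds because $w\le1$. Lastly, $wq^2=q(1-w)/(8\eta)$, so

$$\mathbb E(wq)^2\le\mathbb E\,wq^2=\frac{\rho-\operatorname{tr}\tilde Y}{8\eta}\le\frac{(1-\theta)\rho}{8\eta}=\theta b\rho.\qquad∎$$

We can now prove the central estimate.

**Theorem 1:** Suppose that Assumption 1 holds and $n\ge400\,\nu N$. For every pattern law $\mu$, the output of Algorithm 1 and an independent pattern $\Omega\sim\mu$ satisfy

$$\mathbb E\min\Big\{1,\frac{\|\Delta\|_F^2}{k}\Big\}\le\xi:=100\sqrt{\frac{\nu N}{n}}. \tag{8}$$

*Proof:* *Step 1: the main phase starts with $\mathbb E\Lambda\le2N$.*

Initially $\Psi\le M\ell$ and $\langle P,\Gamma\rangle=\operatorname{tr}\Sigma\le1$. This proves the claim when the warm-up is skipped.

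Otherwise, consider a warm-up step $P\to P^+$. By Lemma 2, $P\succeq\tau I$ throughout the warm-up. Adding $\tau I$ only decreases $\Psi$. So (7), with $\eta\le1/80$ and $\eta wq\le1/8$, gives

$$\Psi(P^+)\le\Psi(P)-\tfrac\eta2\operatorname{tr}\Pi+\tfrac14. \tag{9}$$

Let $A=e^{-P}$, so that $(I+W)^{-1}=I-A$. Every $B\succ0$ satisfies $(B_\Omega)^{-1}\preceq(B^{-1})_\Omega$. Taking $B=I+W$ gives $\Pi\succeq A_\Omega$, and hence $\mathbb E_\Omega\operatorname{tr}\Pi\ge\delta\operatorname{tr}A$. This is the only use of $\delta$.

Each eigenvalue $\lambda\le e^{-\tau}$ of $A$ satisfies

$$-\log(1-\lambda)\le\lambda\big(1-\log(1-\lambda)\big)\le\lambda\ell.$$

Thus $\operatorname{tr}A\ge\Psi(P)/\ell$, and (9) becomes

$$\mathbb E[\Psi(P^+)\mid P]\le\Big(1-\frac{\eta\delta}{2\ell}\Big)\Psi(P)+\frac14.$$

Since $T_0\ge2\ell\log M/(\eta\delta)$, the warm-up ends with $\mathbb E\Psi\le\ell+T_0/4$.

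For the other part of $\Lambda$, Lemma 3(d) gives

$$\mathbb E[\langle P^+-P,\Gamma\rangle\mid P,\Omega]\le\eta\big(\rho-\theta\|Y\|_F^2\big)+1.$$

If $\rho\le20k$, this is at most $5/4$. Suppose that $\rho>20k$. Lemma 3(a) gives $\rho\le2k+\sqrt{2k}\,\|Y\|_F$, so $\|Y\|_F^2\ge0.4\rho^2/k$. Also $1/\theta=1.1+0.1\rho/k\le0.2\rho/k$. Hence $\theta\|Y\|_F^2\ge\rho$, and the bound $5/4$ holds again.

The warm-up therefore ends with $\mathbb E\Lambda\le\ell+1+\frac32T_0\le2T_0=2N$.

*Step 2: the drift in the main phase.*

Let $a=\eta\nu k=\frac14\sqrt{\nu N/n}$, so that $a\le1/80$. We have $\langle G(\Pi),\Gamma\rangle=\langle H,Y\rangle$. Lemma 2 and Lemma 3(d) then give

$$\eta^{-1}\,\mathbb E[\Lambda(P^+)-\Lambda(P)\mid P,\Omega]\le-\langle\tilde Y-\Pi,\Delta\rangle+6\eta\|\Pi\|_F^2+6\eta\theta b\rho. \tag{10}$$

Use $\tilde Y\preceq Y$ against $\Delta_-$, and $\tilde Y\succeq\theta Y$ against $\Delta_+$. Since $1-\theta=8\eta b\theta$, Lemma 3(c) yields

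$$\langle\tilde Y-\Pi,\Delta\rangle\ge t^2+\theta s^2-(1-\theta)\langle\Pi,\Delta_+\rangle\ge t^2+\theta\big(s^2-8\eta b\sqrt{2k}\,s\big). \tag{11}$$

By Lemma 3(b), $\rho\le\sqrt k(\sqrt k+s)$ and $b\le\nu\sqrt k(2\sqrt k+s)$. With $2\sqrt k\,s\le k+s^2$ and Lemma 3(c), we obtain

$$8\eta b\sqrt{2k}\,s\le a(12k+24s^2),\qquad 6\eta b\rho\le a(21k+15s^2),\qquad 6\eta\|\Pi\|_F^2\le a(24k+12t^2).$$

Hence the right side of (10) is at most

$$-(1-12a)t^2-(1-39a)\theta s^2+57ak\le-\tfrac12(t^2+\theta s^2)+57ak.$$

Moreover $1/\theta\le1.2+0.1\,s/\sqrt k$, so $\theta s^2\ge\min\{s^2,k\}/1.3$. For every state $P\succ0$ we conclude that

$$\eta^{-1}\,\mathbb E[\Lambda(P^+)-\Lambda(P)\mid P,\Omega]\le-\tfrac13\min\{\|\Delta\|_F^2,k\}+57ak. \tag{12}$$

*Step 3: summation.*

The main phase has $T\ge n/2$ steps. At each step the pattern has law $\mu$ and is independent of the current state. Sum (12) over these steps, and use $\Lambda\ge0$ and Step 1. For the randomly chosen state this gives

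$$\mathbb E\min\Big\{1,\frac{\|\Delta\|_F^2}k\Big\}\le\frac{6N}{\eta kT}+171a\le\frac{12\nu N}{an}+171a\le91\sqrt{\frac{\nu N}n}.\qquad∎$$

### B. Incomplete test samples

Because (6) is a relative error, it controls all residuals on a pattern at once, however small they are.

**Corollary 2:** Let $0<\epsilon<1$. Under the conditions of Theorem 1, with probability at least $1-k\xi/\epsilon^2$,

$$(1-\epsilon)\,r^2\le\hat r^{\,2}\le(1+\epsilon)\,r^2\qquad\text{for every }y\in\mathbb R^M. \tag{13}$$

On the same event, (13) also holds with $\Omega$ replaced by any of its subsets.

*Proof:* By (8) and Markov's inequality, $\|\Delta\|_F\le\epsilon$ with the stated probability. In that case

$$(1-\epsilon)V\preceq I+\Sigma_\Omega/\tau\preceq(1+\epsilon)V.$$

These inequalities pass to principal submatrices. Inverting them gives (13). ∎

Theorem 1 also gives a completion guarantee, for which $n$ of order $\nu N$ is already enough. For $j\in\Omega$, predict the entry $y_j$ from the other observed entries by

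$$\hat y_j=W_{j,\Omega\setminus j}\,(I+W_{\Omega\setminus j})^{-1}y_{\Omega\setminus j}.$$

Let $E=\{j\in\Omega:\Pi_{jj}>1/2\}$. This set can be computed before $y$ is seen.

**Corollary 3:** Under the conditions of Theorem 1, let $y$ be a fresh sample of the class. With probability at least $1-\xi$ over $W$ and $\Omega$,

$$|E|\le24k\qquad\text{and}\qquad\mathbb E_y\sum_{j\in\Omega\setminus E}(y_j-\hat y_j)^2\le8k\tau.$$

*Proof:* With the stated probability, $\|\Delta\|_F^2\le k$. Lemma 3 then gives $\rho\le2k$ and $|E|\le4\|\Pi\|_F^2\le24k$. Block inversion shows that

$$y_j-\hat y_j=\frac{(V^{-1}y_\Omega)_j}{1-\Pi_{jj}}.$$

The sum is therefore at most $4\|V^{-1}y_\Omega\|^2\le4y_\Omega^TV^{-1}y_\Omega$, whose mean is $4\tau\rho$. ∎

Thus, for rank-$k$ data with bounded kurtosis, $O(k\delta^{-1}\ell\log M)$ samples suffice under any pattern law. They predict all but $O(k)$ entries of a typical new sample to total squared error $O(k\tau)$. For the noisy classes of Section II-A, the choice $\tau=\sigma^2/k_0$ gives error $16\sigma^2$, a constant multiple of the noise energy.

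### C. From Residuals to Labels

Suppose now that class $i$ spans a subspace $S_i$ of dimension at most $k$. Let $p(\gamma)$ be the probability that $\operatorname{dist}(y_\Omega,S_{i,\Omega})\le\gamma$ for some wrong class $i$. As $\gamma\to0$, this tends to the probability that the oracle NSC faces a tie.

**Definition 1:** The classes are *$(g,\gamma)$-separated*, for an integer $1\le g\le k$, if the following holds for all $i\ne j$ and almost every $\Omega$. There is a $g$-dimensional subspace of $\mathbb R^\Omega$, orthogonal to $S_{i,\Omega}$, on which $u^T\Sigma_{j,\Omega}u\ge\gamma^2\|u\|^2$.

**Theorem 4:** Let $0<\epsilon,\gamma<1$, and let the pattern law be arbitrary.

(a) Suppose that every class satisfies (3), and take $\tau=\epsilon\gamma^2/(6k)$. If

$$n\ge C\nu N\,(Kk/\epsilon)^2,$$

then Algorithm 1 errs with probability at most $p(\gamma)+\epsilon$.

(b) Suppose that the classes are centered Gaussian and $(g,\gamma)$-separated. Take $\nu=3$ and $\tau=\epsilon^3\gamma^2/(108kK^2)$. If

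$$n\ge CN\,\big(Kk/(g\epsilon)\big)^2,$$

then Algorithm 1 errs with probability at most $\epsilon$.

*Proof:* Let $j$ be the true class.

(a) By Corollary 2, outside an event of probability $4Kk\xi\le\epsilon/2$, every class satisfies $\frac12r_i^2\le\hat r_i^{\,2}\le\frac32r_i^2$. By (1) and (2), $\mathbb Er_j^2\le k\tau$. So, outside a further event of probability $\epsilon/2$,

$$\hat r_j^{\,2}\le3k\tau/\epsilon=\gamma^2/2.$$

Every class at distance more than $\gamma$ from $y_\Omega$ has $\hat r_i^{\,2}>\gamma^2/2$, and so is not chosen.

(b) By Theorem 1, outside an event of probability $4Kk\xi/g\le\epsilon/3$, every class satisfies $\|\Delta_i\|_F^2<g/4$. Condition on training outputs and a test pattern with this property.

Lemma 3(b) gives $\mathbb E_y\hat r_j^{\,2}\le2k\tau$. Hence $\hat r_j^{\,2}\le6k\tau/\epsilon$, except with probability $\epsilon/3$.

Now fix $i\ne j$. Fewer than $g$ eigenvalues of $\Delta_i$ lie below $-1/2$. Therefore

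$$u^TV_iu\le2u^T(I+\Sigma_{i,\Omega}/\tau)u$$

on a subspace of codimension less than $g$. This subspace meets the one in Definition 1 in a unit vector $u$, which does not depend on $y$. As $\Sigma_{i,\Omega}u=0$, we get $u^TV_iu\le2$, and so

$$\hat r_i^{\,2}\ge\frac{\langle u,y_\Omega\rangle^2}{u^TV_iu}\ge\tfrac12\langle u,y_\Omega\rangle^2.$$

The variable $\langle u,y_\Omega\rangle$ is Gaussian with variance at least $\gamma^2$. Its magnitude exceeds $\gamma\epsilon/(3K)$, except with probability $\epsilon/(3K)$. In that case

$$\hat r_i^{\,2}>\frac{\gamma^2\epsilon^2}{18K^2}=\frac{6k\tau}\epsilon.$$

A union bound over $i$ finishes the proof. ∎

For fixed $K$ and $\epsilon$, part (b) uses $(k/g)^2\min\{M,k/\delta\}$ samples, up to logarithms. When $g$ is proportional to $k$, this is $\min\{M,k/\delta\}$.

## IV. A Hard Example

The following example bounds the sample size of every classifier, efficient or not.

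**Theorem 5:** Let $1\le g\le h$ and $J\ge1$ be integers. Put $k=2h$, $\delta=1/(J+1)$ and $M=h(J+2)$. There is a pattern law that observes each coordinate with probability at least $\delta$ and has the following property. If

$$n\le\frac{k^2}{320\,g\,\delta},$$

then every classifier has error probability at least $0.4$ on some pair of equally likely, $(g,M^{-C})$-separated, centered Gaussian classes of rank $k$.

*Proof:* *Classes.* The first $h$ coordinates hold a vector $c\sim\mathcal N(0,I_h)$. The remaining coordinates form $h$ blocks, with positions $(j,0),\dots,(j,J)$ in block $j$. In class $\omega\in\{0,1\}$,

$$x_{j,0}=\phi_j,\qquad x_{j,i}=\phi_j+\langle v_{ji},c\rangle+\omega\zeta c_j\quad(1\le i\le J).$$

Here the $\phi_j\sim\mathcal N(0,L^2)$ are independent, $L=1000M^4$, and $\zeta=(100h)^{-2}$. The vectors $v_{ji}\in\mathbb R^h$ are unknown parameters, to which we give independent $\mathcal N(0,I_h)$ priors.

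*Patterns.* The vector $c$ is always observed. In $g$ uniformly chosen blocks, we observe $(j,0)$ and one uniform position $(j,i)$ with $i\ge1$. We say that the sample *opens* these pairs $(j,i)$. In every other block, we observe one uniform position out of all $J+1$. Each coordinate is then observed with probability at least $\delta$.

*Separation.* For each opened pair, consider the functional $x_{j,i}-x_{j,0}-\langle v_{ji},c\rangle-\omega\zeta c_j$. It vanishes on class $\omega$ and equals $\pm\zeta c_j$ on the other class. These $g$ values are independent.

With prior probability at least $0.99$, we have $\sum\|v_{ji}\|^2\le100M^2$. On this event, the norms of the functionals and the traces of both covariances are polynomial in $M$. After a fixed rescaling that makes the traces at most one, the classes are $(g,M^{-C})$-separated.

*Indistinguishability.* We bound the total variation distance between the joint laws of all observations under the two test labels.

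First, in every block where only one entry is seen, replace that entry by $\phi_j$. This changes each of the two laws by at most $(2n+1)h\sqrt{h+1}/L\le0.01$. Then condition on all patterns, all vectors $c$ and all $\phi_j$. What remains are the values $\langle v_{ji},c\rangle+\omega\zeta c_j$ at opened pairs, and distinct pairs are independent.

The number of training samples that open a given pair is binomial, with mean $2ng/(hJ)\le h/20$. It reaches $h$ with probability at most $(e/20)^h$. So, except with probability $h(e/20)^h\le0.14$, each pair opened by the test sample was opened fewer than $h$ times in training.

Consider such a pair. Let $d$ be the distance from the test sample's vector $c$ to the span of the vectors $c$ of those training samples. This span is a proper subspace, so $\Pr(d\le\sqrt\zeta)\le\sqrt\zeta$. Given the training values, the test value is Gaussian with standard deviation $d$, and the label shifts its mean by $\zeta c_j$. The pair therefore contributes at most

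$$\mathbb E\min\{1,\zeta|c_j|/d\}\le2\sqrt\zeta$$

to the distance. All $g$ pairs together contribute at most $0.02$.

The total distance is at most $0.02+0.14+0.02=0.18$. The error averaged over the prior is thus at least $0.41$. Hence some parameter value in the event of prior probability $0.99$ has error at least $0.4$. ∎

In this example $M$ and $k/\delta$ have the same order. Appending observed zero coordinates covers larger $M$, and the example remains valid for any smaller $\delta$. So order $(k/g)\min\{M,k/\delta\}$ samples are necessary. Theorem 4(b) is therefore optimal up to logarithms when $g$ is proportional to $k$. In general it is within a further factor $k/g$.

## V. Conclusions

The nearest subspace classifier can be learned from incomplete data in one pass and in polynomial time, under any law for the patterns. The sample size depends on that law only through the smallest probability of observing a coordinate, and on the resolution only through its logarithm. Its dependence on $M$ and $\delta$ is optimal up to logarithms. The same estimate gives relative-error residuals and completion guarantees for classes that are only approximately low-dimensional.

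The factor $k/g$ between Theorems 4(b) and 5 remains open, and we have not optimized the dependence on $K$ and $\epsilon$. The analysis does not cover training patterns that depend on the data, or test patterns richer than those seen in training. No numerical experiments are reported.
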